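\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{A Sharp Bound Beyond $1-1/e$ for the Configuration LP of\\ Weighted Bipartite Matching with Pair-Dependent Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bipartite matching with pair-dependent bounds (PD-matching), job $j$ may be matched to machine $i$ only if $i$ receives at most $b(j,i)$ jobs in total. Rosner and Tamir observed that LP rounding gives a $(1-\frac1e)$-approximation, also with edge weights, and asked whether this ratio can be improved.

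We show that the answer depends on a parameter $\Delta$: the smaller of the largest tolerance and the ratio between the extreme nonzero weights. Let $\lambda=\ln\ln\Delta/\ln\Delta$. We give a randomized polynomial-time algorithm whose expected ratio, as $\Delta\to\infty$, is at least
\[
1-\frac1e+\Big(\frac1{2e}-o(1)\Big)\lambda ,
\]
and we prove that this is the integrality gap of the configuration LP, including the constant $\frac1{2e}$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm exceeds $1-\frac1e+(\frac3{2e}+o(1))\lambda$. Under these assumptions the best possible ratio is therefore $1-\frac1e+\Theta(\log\log\Delta/\log\Delta)$. The algorithm also applies when the value of a job is an arbitrary non-increasing function of the congestion on its machine.
\end{abstract}

\section{Introduction}

Assigning jobs to machines of fixed capacities is a weighted $b$-matching problem, which is solvable in polynomial time. On a time-shared machine, however, the capacity depends on who is being served. A latency-sensitive virtual machine may accept two neighbors on a server on which a batch job accepts two hundred. Placing the former on the server lowers the capacity for everyone, and whether this pays off depends on the values of the jobs involved.

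Rosner and Tamir~\cite{RT25} modeled this situation by \emph{PD-matchings}. Each job has a tolerance for each machine, and the load of a machine may not exceed the tolerance of any job matched to it. They proved that the problem is APX-hard. They also noted that it is a separable assignment problem, so the algorithm of Fleischer, Goemans, Mirrokni and Sviridenko~\cite{FGMS11} gives a $(1-\frac1e)$-approximation, with or without weights. They left open whether better ratios are possible, in general or for restricted classes, or whether the hardness of separable assignment extends to PD-matching.

We answer this question quantitatively. The ratio $1-\frac1e$ can be beaten whenever the weights or the tolerances lie in a bounded range, and the advantage decays very slowly with that range. We determine the advantage asymptotically for the configuration LP. Under standard complexity assumptions, we determine it up to a factor of $3+o(1)$ for all polynomial-time algorithms.

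The rate has a simple explanation. Suppose that in a fractional solution every machine chooses uniformly among $L$ disjoint, equally valuable sets of jobs. Randomized rounding then achieves $1-(1-1/L)^L\approx 1-\frac1e+\frac1{2eL}$. In a general separable assignment problem $L$ can be arbitrarily large. In a PD-matching, a machine that has chosen a small set may also serve the jobs of any larger set, because they tolerate its load. So when it loses a job to a competitor, it can refill the slot. We show that if the values of the jobs in the two sets are within a factor $\sigma$, refilling gains order $1/\sigma$ on average. To keep the gain at order $1/L$, an instance must separate its $L$ sets by factors of about $L$. This forces $\Delta\approx L^L$, that is, $1/L\approx\ln\ln\Delta/\ln\Delta$.

\section{Problem Statement and Preliminaries}

Let $U$ be a set of $n$ jobs and $V$ a set of $m$ machines. An instance of \emph{weighted PD-matching} specifies an integer tolerance $b(j,i)\ge0$ and a rational weight $w_{ji}\ge0$ for each $j\in U$ and $i\in V$. A PD-matching is a family of disjoint sets $\Gamma_i\subseteq U$, $i\in V$, with $|\Gamma_i|\le b(j,i)$ for all $j\in\Gamma_i$. The goal is to maximize $\sum_i\sum_{j\in\Gamma_i}w_{ji}$. The tolerances are \emph{$U$-dependent} if $b(j,i)\in\{0,b_j\}$ for some numbers $b_j$. The instance has \emph{job weights} if $w_{ji}$ does not depend on $i$.

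Our algorithm works in a more general model. A \emph{congestion instance} specifies rational values
\[
w(j,i,1)\ge w(j,i,2)\ge\dots\ge w(j,i,n)\ge0
\]
for every job and machine. The goal is to choose disjoint sets $\Gamma_i$ that maximize $\sum_i\sum_{j\in\Gamma_i}w(j,i,|\Gamma_i|)$. Weighted PD-matching is the case $w(j,i,k)=w_{ji}\one[k\le b(j,i)]$. Indeed, discarding the jobs of value zero turns any solution into a PD-matching of at least the same value.

Let $W$ be the ratio between the largest and the smallest nonzero value. Let $B\le n$ be the largest $k$ for which some $w(j,i,k)$ is nonzero. We denote by $\mathcal I_\Delta$ the class of congestion instances with $\min\{W,B\}\le\Delta$, and put
\[
\lambda=\frac{\ln\ln\Delta}{\ln\Delta}.
\]
Unless stated otherwise, $o(1)$ refers to $\Delta\to\infty$ and is uniform over instances.

A \emph{configuration} of machine $i$ is a possibly empty set $S\subseteq U$ with $w(j,i,|S|)>0$ for all $j\in S$. Let $w_{iS}(j)=w(j,i,|S|)$ for $j\in S$, and $w_{iS}(j)=0$ otherwise. We write $w_{iS}(A)=\sum_{j\in A}w_{iS}(j)$ and $w_i(S)=w_{iS}(S)$. The \emph{configuration LP} is
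\[
\max\sum_{i,S}x_{iS}w_i(S)\quad\text{s.t.}\quad
\sum_Sx_{iS}=1\ \ (i\in V),\qquad
\sum_i\sum_{S\ni j}x_{iS}\le1\ \ (j\in U),\qquad x\ge0 .
\]
Its optimum $\Lambda$ is at least $\OPT$, and we assume $\Lambda>0$. The \emph{integrality gap} of a class of instances is the infimum of $\OPT/\Lambda$ over the class.

The dual LP has a polynomial-time separation oracle. Given job prices $p_j\ge 0$, for each $i$ and $k$ take the at most $k$ jobs with the largest positive values of $w(j,i,k)-p_j$. One of these sets is a most profitable configuration of $i$. Hence an optimal $x$ with polynomial support can be found in polynomial time.

\subsection{Our Results}

In Section~\ref{sec:alg} we analyze a simple algorithm. It uses the LP only to sample a capacity for each machine, and then solves a $b$-matching problem. It does not need to know $\Delta$.

\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm whose expected value on every instance in $\mathcal I_\Delta$ is at least
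$\big(1-\frac1e+(\frac1{2e}-o(1))\lambda\big)\Lambda$.
\end{theorem}

The classes $\mathcal I_\Delta$ increase with $\Delta$. Hence for every fixed $\Delta$ the ratio exceeds $1-\frac1e$ by a positive constant. Since $B\le n$, the ratio on arbitrary instances is $1-\frac1e+\Omega(\log\log n/\log n)$.

In Section~\ref{sec:gap} we show that the constant $\frac1{2e}$ is best possible for the LP.

\begin{theorem}\label{thm:gap}
The integrality gap of $\mathcal I_\Delta$ is $1-\frac1e+(\frac1{2e}+o(1))\lambda$. The same holds for the subclass of PD-matching instances with job weights, $U$-dependent tolerances, and both $W\le\Delta$ and $B\le\Delta$.
\end{theorem}

In Section~\ref{sec:hard} we show that no efficient algorithm improves the order of the second term. We use the Unique Games Conjecture (UGC)~\cite{Kho02}. A proof of it was announced in a recent preprint~\cite{OAI26}; we keep it as an explicit hypothesis.

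\begin{theorem}\label{thm:hard}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\eps>0$ and all sufficiently large $\Delta$, no randomized polynomial-time algorithm achieves ratio $1-\frac1e+(\frac3{2e}+\eps)\lambda$ on the subclass in Theorem~\ref{thm:gap}.
\end{theorem}

\begin{corollary}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The best ratio achievable in randomized polynomial time for weighted PD-matching with $\min\{W,B\}\le\Delta$ is $1-\frac1e+\Theta(\log\log\Delta/\log\Delta)$.
\end{corollary}

The same reduction gives an explicit bound for the original, unweighted problem.

\begin{theorem}\label{thm:unw}
Assume the UGC. For every $\eps>0$, it is NP-hard to approximate maximum-cardinality PD-matching within $\frac{371}{423}+\eps$, where $\frac{371}{423}<0.8771$. This holds even for $U$-dependent tolerances.
\end{theorem}

\subsection{Related Work}

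For general PD-matching instances, the best earlier bounds we are aware of are the ratio $1-\frac1e$ and the APX-hardness in~\cite{RT25}. The unweighted problem also arises in group activity selection with decreasing preferences~\cite{DEK12}. Congestion instances describe welfare maximization in singleton congestion games with player-specific utilities~\cite{Mil96}. Blumrosen and Dobzinski~\cite{BD06} studied welfare maximization in congestion games by treating the resources as bidders in a combinatorial auction.

Independent rounding of the configuration LP gives $1-\frac1e$ for separable assignment~\cite{FGMS11} and for fractionally subadditive bidders~\cite{DS06,Fei09}. Feige and Vondr\'ak~\cite{FV06} improved this ratio by an absolute constant for generalized assignment and for submodular bidders with demand queries. We borrow their idea of sampling a second configuration and combining it with the first. Their theorems do not apply here: the constraint of a machine is not a knapsack constraint, and its valuation is not submodular. For example, with unit weights and jobs of tolerances $1,2,2$, the third job adds nothing to the first, but adds $1$ to the first two. Our analysis also has to show that a solution with small gain is almost exactly of the form described in the introduction. This is what yields the sharp constant.

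Our lower bounds embed a problem in which the vertices of a hypergraph are partitioned into classes that should each cover many edges. Problems of this kind underlie the $1-\frac1e$ hardness of submodular welfare due to Khot, Lipton, Markakis and Mehta~\cite{KLMM08}, which builds on Feige~\cite{Fei98}. We need the error term as a function of the number of classes. We obtain it by the pairwise independence method of Austrin and Mossel~\cite{AM09}, used without negations as by Austrin and H\aa stad~\cite{AH13}. Reducing degrees by sampling is standard; see~\cite{Tre01}.

\section{Analysis of Randomized Rounding}\label{sec:alg}

Fix an optimal LP solution $x$. Let $S_i$, $i\in V$, be independent configurations with $\Pr[S_i=S]=x_{iS}$. Put
\[
v_i=\E\,w_i(S_i),\qquad D=\sum_i\E\,|w_i(S_i)-v_i| .
\]
Then $\sum_iv_i=\Lambda$ and $D\le2\Lambda$. We ignore machines with $v_i=0$. Define
\[
g_i(S)=\tfrac12\Big(\operatorname{sgn}(w_i(S)-v_i)-\E\operatorname{sgn}(w_i(S_i)-v_i)\Big).
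\]
Since $|g_i|\le1$ and $\E g_i(S_i)=0$, the numbers $x'_{iS}$ in Algorithm~\ref{alg:round} form a probability distribution for each machine.

\begin{algorithm}[ht]
\caption{Rounding the configuration LP}\label{alg:round}
\begin{algorithmic}[1]
\STATE Compute an optimal solution $x$ of the configuration LP.
\STATE Let $\eta=D/(6\Lambda)$ and $x'_{iS}=x_{iS}(1+\eta g_i(S))$.
\FOR{each of $x$ and $x'$}
\STATE Independently for each machine $i$, sample a configuration and let $k_i$ be its size.
\STATE Compute a maximum-weight $b$-matching in which every job has capacity $1$, machine $i$ has capacity $k_i$, and, if $k_i\geq 1$, edge $(j,i)$ has weight $w(j,i,k_i)$.
\ENDFOR
\STATE Return the better of the two assignments, after discarding jobs of value zero.
\end{algorithmic}
\end{algorithm}

Write the expected value of the output as $(1-\frac1e)\Lambda+G$. We must bound the \emph{gain} $G$ from below.

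Given the sets $S_i$, a \emph{plan} is a family of disjoint sets $\Gamma_i$ with $|\Gamma_i|\le|S_i|$. Its \emph{worth} is $\sum_i\sum_{j\in\Gamma_i}w(j,i,|S_i|)$. The $b$-matching computed from these samples is at least as heavy as any plan. By monotonicity of the values, its true value is at least its weight. So every way of constructing a plan, possibly with extra randomness, gives a lower bound on $G$. The simplest plan gives each sampled job to the machine that values it most among those that sampled it. Its worth is
\[
\Phi=\sum_j\max_iw_{iS_i}(j).
\]

\subsection{Gains without Exchanges}

Let $y_{ij}=\Pr[j\in S_i]$. For $t>0$, let $y_{ij}(t)=\Pr[w_{iS_i}(j)\ge t]$ and $s_j(t)=\sum_iy_{ij}(t)\le1$. All integrals are over $t\in(0,\infty)$. We have $\Lambda=\sum_j\int s_j(t)\,dt$. Define
\[
Q=\sum_{i,j}\int y_{ij}(t)^2\,dt,\qquad Z=\sum_j\int s_j(t)\big(1-s_j(t)\big)\,dt .
\]

\begin{claim}\label{cl:base}
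$\E\Phi\ge(1-\frac1e)\Lambda+\frac1{2e}\max\{Q,Z\}$. In particular, $Q\le2eG$ and $Z\le2eG$.
\end{claim}
\begin{proof}
We have $\E\Phi=\sum_j\int\big(1-\prod_i(1-y_{ij}(t))\big)dt$. Fix $j$ and $t$, and abbreviate $y_i=y_{ij}(t)$ and $s=s_j(t)$. We omit machines with $y_i=0$.

Comparing the power series of the logarithms shows that $(1-y)^{1/y}\le\frac1e(1-\frac y2)$ for $0<y\le1$. The arithmetic--geometric mean inequality, with weights $y_i$ and $1-s$, gives
\[
\prod_i(1-y_i)\le\sum_iy_i(1-y_i)^{1/y_i}+1-s\le1-\Big(1-\frac1e\Big)s-\frac1{2e}\sum_iy_i^2 .
\]
This proves the bound with $Q$.

For the bound with $Z$, use $\prod_i(1-y_i)\le e^{-s}$. The function $1-e^{-s}-(1-\frac1e)s-\frac{s(1-s)}{2e}$ is concave on $[0,1]$ and vanishes at both ends, so it is nonnegative.
\end{proof}

\begin{claim}\label{cl:tilt}
$G\ge D^2/(100\Lambda)$.
\end{claim}
\begin{proof}
Consider the simplest plan for samples from $x'$. Let $s'_j(t)$ and $\Lambda'$ be the analogues of $s_j(t)$ and $\Lambda$ for $x'$. Then $\Lambda'-\Lambda=\eta\sum_i\E[g_i(S_i)w_i(S_i)]=\eta D/2$.

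Fix $j$ and $t$, and write $s=s_j(t)$ and $s'_j(t)=\mu s$, where $|\mu-1|\le\eta\le\frac13$. By concavity in $s\in[0,1]$ and Taylor's theorem,
\[
1-e^{-\mu s}\ge s(1-e^{-\mu})\ge s\Big(1-\frac1e+\frac{\mu-1}e-\frac{\eta^2}2\Big).
\]
Summing over $j$ and integrating gives
$G\ge\frac{\eta D}{2e}-\frac{\eta^2\Lambda}2=\big(\frac1{12e}-\frac1{72}\big)\frac{D^2}\Lambda$.
\end{proof}

Let $J$ be the set of jobs $j$ with $y_{ij}>\frac16$ for some $i$. Let
\[
\Lambda_J=\sum_{j\in J}\int s_j(t)\,dt=\sum_i\E\,w_{iS_i}(J)
\]
be their contribution to the LP value.

\begin{claim}\label{cl:J}
$\Lambda_J\le144(Q+Z)$.
\end{claim}
\begin{proof}
Let $y_{ij}>\frac16$ and $t>0$. If $y_{ij}(t)\ge\frac1{12}$, then $y_{ij}(t)^2\ge s_j(t)/144$. Otherwise $1-s_j(t)\ge y_{ij}-y_{ij}(t)>\frac1{12}$, so $s_j(t)(1-s_j(t))\ge s_j(t)/12$. Now integrate and sum over $j\in J$.
\end{proof}

\subsection{Blocks and Reserves}

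The following objects are used only in the analysis. Fix $0<\eps<\frac1{10}$, let $\Delta$ be large, and put
\[
a=\frac\eps{250},\qquad\sigma=\frac{\ln\Delta}{(\ln\ln\Delta)^2}.
\]
A configuration $S$ of machine $i$ is \emph{typical} if $|w_i(S)-v_i|\le\eps v_i$ and $w_{iS}(J)\le\eps v_i$. By Markov's inequality,
\begin{equation}\label{eq:P0}
P_0:=\sum_iv_i\Pr[S_i\text{ is not typical}]\le\frac{D+\Lambda_J}\eps .
\end{equation}

For typical $S$, let $\theta_i(S)$ be the least $\theta$ such that the jobs $j\in S$ with $w_{iS}(j)\le\theta$ have total value at least $\eps w_i(S)$. Then the jobs of value strictly below $\theta_i(S)$ have total value less than $\eps w_i(S)$. Two typical configurations of $i$ are in the same \emph{block} if they have the same value of $\lfloor\log_\sigma\theta_i(S)\rfloor$.

Each $\theta_i(S)$ is a nonzero value of the instance, so these numbers are within a factor $W$ of each other. Also, $|S|\le B$ implies $\eps w_i(S)/B\le\theta_i(S)\le w_i(S)$, so for a fixed machine they are within a factor $2B/\eps$. Hence each machine has at most
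\begin{equation}\label{eq:L}
L:=\log_\sigma(2\Delta/\eps)+2=\frac{1+o(1)}\lambda
\end{equation}
blocks.

Each machine now independently draws a second configuration $T_i$. If $S_i$ is typical, $T_i$ is drawn according to $x$, conditioned on lying in the block of $S_i$. Otherwise $T_i=S_i$. The pairs $(S_i,T_i)$ and $(T_i,S_i)$ have the same distribution. If $S_i$ is typical and $|T_i|\ge|S_i|$, let
\[
R_i^0=\{j\in T_i\setminus(S_i\cup J):w_{iT_i}(j)\ge\theta_i(T_i)\}.
\]
In all other cases $R_i^0=\emptyset$. Since values do not increase with congestion,
\begin{equation}\label{eq:reserve}
w(j,i,|S_i|)\ge w_{iT_i}(j)\ge\theta_i(S_i)/\sigma\qquad\text{for all }j\in R_i^0 .
\end{equation}

Machine $i$ is \emph{flexible} if $w_{iT_i}(R_i^0)\ge\eps v_i$. A flexible machine is \emph{narrow} if $|R_i^0|<a|S_i|$, and \emph{wide} otherwise. The \emph{reserve} $R_i$ of machine $i$ is defined as follows:
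\begin{itemize}
\item if $i$ is narrow, then $R_i=R_i^0$;
\item if $i$ is wide, then $R_i$ consists of the first $\lceil a|S_i|\rceil$ jobs of $R_i^0$ in a fixed order;
\item if $i$ is not flexible, then $R_i=\emptyset$.
\end{itemize}
Thus $R_i\cap(S_i\cup J)=\emptyset$ and $|R_i|\le|S_i|$. Since $R_i\subseteq T_i$, we have $\Pr[j\in R_i]\le y_{ij}$. Let
\[
P_1=\sum_iv_i\Pr[i\text{ is narrow}],\qquad P_2=\sum_iv_i\Pr[i\text{ is wide}] .
\]

If machines are rarely flexible, then each block is close to a single set of jobs, and $Q$ is large.

\begin{claim}\label{cl:Q}
$Q\ge\dfrac{1-4\eps}L\,\big(\Lambda-2P_0-4P_1-4P_2\big)$.
\end{claim}
\begin{proof}
For configurations $S,T$ of machine $i$, let $o_i(S,T)=\sum_j\min\{w_{iS}(j),w_{iT}(j)\}$. Then $Q=\sum_i\E\,o_i(S,T)$, where $S$ and $T$ are \emph{independent} copies of $S_i$. Call $S$ and $T$ \emph{close} if they are typical, lie in the same block, and satisfy $o_i(S,T)\ge(1-4\eps)v_i$.

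Suppose that $S_i$ is typical, $|T_i|\ge|S_i|$, and $i$ is not flexible. Every job of $T_i\setminus S_i$ has value below $\theta_i(T_i)$, or lies in $J$, or lies in $R_i^0$. Therefore
\[
o_i(S_i,T_i)=w_{iT_i}(S_i\cap T_i)\ge(1-\eps)w_i(T_i)-2\eps v_i\ge(1-4\eps)v_i .
\]
By the symmetry between $S_i$ and $T_i$, the probability that they are not close is at most
\[
\beta_i=\Pr[S_i\text{ is not typical}]+2\Pr[i\text{ is flexible}].
\]

Let $p_\ell$ be the probability of block $\ell$, and let $c_\ell$ be the probability that two independent samples from this block are close. Then $\sum_\ell p_\ell c_\ell\ge1-\beta_i$. Two independent copies of $S_i$ are close with probability
\[
\sum_\ell p_\ell^2c_\ell\ge\sum_\ell(p_\ell c_\ell)^2\ge\frac1L\Big(\sum_\ell p_\ell c_\ell\Big)^2\ge\frac{1-2\beta_i}L .
\]
Multiply by $(1-4\eps)v_i$ and sum over $i$.
\end{proof}

\subsection{Gains from Exchanges}

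It remains to show that flexible machines produce a gain. We use the inequality $1-z\ge e^{-2z}$ for $0\le z\le\frac12$. A narrow machine can cheaply make room for its whole reserve.

\begin{claim}\label{cl:narrow}
$G\ge\eps P_1/100$.
\end{claim}
\begin{proof}
Each narrow machine $i$ drops the $|R_i|$ least valuable jobs of $S_i$. Their total value is at most $a\,w_i(S_i)\le2av_i$. Give every job to the machine that values it most among those still holding it. The worth of this plan is at least $\Phi$ minus the total value dropped.

In addition, give a narrow machine $i$ each job $j\in R_i$ that belongs to no $S_h\cup R_h$ with $h\ne i$. The result is still a plan. Since $j\notin J$, this event has probability at least $\prod_{h\ne i}(1-2y_{hj})\ge e^{-4}$, conditioned on the samples of $i$. By~\eqref{eq:reserve}, the expected net gain of a narrow machine is at least $(e^{-4}\eps-2a)v_i\ge\eps v_i/100$. Finally, $\E\Phi\ge(1-\frac1e)\Lambda$.
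\end{proof}

A wide machine has to use slots that are freed by collisions. The difficulty is that the competitor which takes one of its jobs may also hold its entire reserve. The next claim shows that this cannot be the usual situation among wide machines.

\begin{claim}\label{cl:pairs}
Let $0<a\le1$. Let $(S,R)$ be a random pair of disjoint finite sets with $S\neq\emptyset$ and $|R|\ge a|S|$, and let $(S',R')$ be an independent copy. Then
\[
\E\,\frac{|R\setminus S'|}{|S|}\ge\frac{a^2}{12}.
\]
\end{claim}
\begin{proof}
Take $r=\lceil2/a\rceil+1$ independent copies $(S^p,R^p)$, and put $F^p=R^p\cap\bigcap_{q\ne p}S^q$. The set $F^p$ is disjoint from $S^p$, whereas $F^q\subseteq S^p$ for $q\ne p$. Hence the sets $F^p$ are pairwise disjoint.

Let $S^{p_0}$ be a smallest set among the $S^p$. It contains every $F^p$ with $p\ne p_0$, so $\sum_{p\ne p_0}|F^p|/|S^p|\le1$. On the other hand, for every $p$,
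\[
\frac{|F^p|}{|S^p|}\ge a-\sum_{q\ne p}\frac{|R^p\setminus S^q|}{|S^p|}.
\]
It follows that the sum of $|R^p\setminus S^q|/|S^p|$ over all ordered pairs $p\ne q$ is at least $(r-1)a-1\ge1$. Take expectations and use $r(r-1)\le12/a^2$.
\end{proof}

\begin{claim}\label{cl:wide}
There is a number $C\ge0$ such that
\[
\frac{a^2}{12}\,C\le Q+4e^6\sigma(G+Z)\qquad\text{and}\qquad\frac\eps2P_2\le\sqrt{C\Lambda}+Z+\Lambda_J .
\]
\end{claim}
\begin{proof}
\emph{The plan.} Mark each machine independently with probability $\frac12$. Give each sampled job to an unmarked machine that sampled it, if there is one, and otherwise to any machine that sampled it. Compared with $\Phi$, job $j$ loses at most
\[
\sum_{i\ne h}\one[j\in S_i\cap S_h]\,\max\{w_{iS_i}(j)-w_{hS_h}(j),0\},
\]
where the sum is over ordered pairs. The expectation of this sum is
\[
\int\sum_{i\ne h}y_{ij}(t)\big(y_{hj}-y_{hj}(t)\big)\,dt\le\int s_j(t)\big(1-s_j(t)\big)\,dt .
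\]
So the total expected loss is at most $Z$.

Next, each wide machine $i$ chooses a uniformly random injection $\phi_i:R_i\to S_i$. Let $j'\in R_i$ and $j=\phi_i(j')$. Machine $i$ receives $j'$ if there is a machine $h\ne i$ such that
\begin{enumerate}
\item[(a)] $i$ is marked and $h$ is unmarked;
\item[(b)] $j\in S_h$ and $j'\notin S_h$;
\item[(c)] $j\notin S_g$ and $j'\notin S_g\cup R_g$ for every machine $g\notin\{i,h\}$.
\end{enumerate}
In this case $j$ was given to $h$, so $i$ has a free slot for $j'$. Job $j'$ lies in none of the sets $S_g$, $g\in V$. The only other reserve that may contain $j'$ is that of the unmarked machine $h$, which receives no reserve jobs. Thus we obtain a plan.

For given $i,j,j'$, at most one machine $h$ satisfies (b) and (c). If $j\notin J$, then conditioned on the choices of $i$ and $h$, event (c) has probability at least
\[
\prod_{g\notin\{i,h\}}(1-y_{gj}-2y_{gj'})\ge e^{-6}.
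\]
Each $j\in S_i$ equals $\phi_i(j')$ with probability $1/|S_i|$. By~\eqref{eq:reserve} and Claim~\ref{cl:base},
\begin{equation}\label{eq:Psi}
G\ge-Z+\frac{\Psi}{4e^6\sigma},\qquad
\Psi=\sum_{j\notin J}\sum_{i\ne h}\E\Big[\one[i\text{ wide},\ j\in S_i\cap S_h]\;\theta_i(S_i)\,\frac{|R_i\setminus S_h|}{|S_i|}\Big].
\end{equation}

\emph{Bounding $\Psi$.} For $t>0$, let $\mathcal E_{ij}(t)$ be the event that $i$ is wide and $t\le w_{iS_i}(j)\le\theta_i(S_i)$. Put
\[
\alpha_j(t)=\sum_i\Pr[\mathcal E_{ij}(t)]\le s_j(t),\qquad C=\sum_{j\notin J}\int\alpha_j(t)^2\,dt .
\]
The event $\mathcal E_{ij}(t)$ implies that $j\in S_i$ and $t\le\theta_i(S_i)$. Hence
\[
\Psi\ge\sum_{j\notin J}\int\sum_{i\ne h}\E\Big[\one[\mathcal E_{ij}(t)\cap\mathcal E_{hj}(t)]\,\frac{|R_i\setminus S_h|}{|S_i|}\Big]dt .
\]
Fix $j$ and $t$ with $\alpha_j(t)>0$. Choose $i$ with probability $\Pr[\mathcal E_{ij}(t)]/\alpha_j(t)$, and then draw $(S_i,R_i)$ conditioned on $\mathcal E_{ij}(t)$. Apply Claim~\ref{cl:pairs} to this distribution and multiply by $\alpha_j(t)^2$. The terms in which the two copies use different machines form the inner sum above. Since $|R_i|\le|S_i|$, the terms in which they use the same machine total at most $\sum_iy_{ij}(t)^2$. Therefore $\Psi\ge\frac{a^2}{12}C-Q$. Together with~\eqref{eq:Psi}, this proves the first inequality.

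\emph{Bounding $P_2$.} If $i$ is wide, then the jobs of $S_i$ of value at most $\theta_i(S_i)$ have total value at least $\eps w_i(S_i)\ge\eps v_i/2$. Hence $\sum_j\int\alpha_j\,dt\ge\eps P_2/2$. The jobs in $J$ contribute at most $\Lambda_J$ to this sum. For the other jobs, use $\alpha_j\le\alpha_js_j+s_j(1-s_j)$ and the Cauchy--Schwarz inequality:
\[
\sum_{j\notin J}\int\alpha_js_j\,dt\le\Big(C\sum_j\int s_j^2\,dt\Big)^{1/2}\le\sqrt{C\Lambda}.
\]
This proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $G\ge\lambda\Lambda$, we are done. Suppose that $G<\lambda\Lambda$. The implicit constants below depend only on $\eps$.

By Claims~\ref{cl:base} and~\ref{cl:J}, each of $Q$, $Z$ and $\Lambda_J$ is $O(\lambda\Lambda)$. By Claim~\ref{cl:tilt}, $D=O(\sqrt\lambda\,\Lambda)$, so $P_0=o(\Lambda)$ by~\eqref{eq:P0}. By Claim~\ref{cl:narrow}, $P_1=O(\lambda\Lambda)$. Since $\sigma\lambda=1/\ln\ln\Delta$, Claim~\ref{cl:wide} gives $C=O(\sigma\lambda\Lambda)=o(\Lambda)$, and then $P_2=o(\Lambda)$.

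Now Claim~\ref{cl:Q} and~\eqref{eq:L} give $Q\ge(1-4\eps-o(1))\lambda\Lambda$. By Claim~\ref{cl:base},
\[
G\ge\frac{1-4\eps-o(1)}{2e}\,\lambda\Lambda .
\]
The algorithm does not depend on $\eps$, which can be taken arbitrarily small.
\end{proof}

\section{The Integrality Gap}\label{sec:gap}

Both lower bounds use the same construction. In this section and the next, $L$ is an integer. Let $\mathcal H_0,\dots,\mathcal H_{L-1}$ be hypergraphs on the vertex set $[N]$, each with $M$ edges and maximum degree at most $K$. Edges may be repeated or empty. For $A\subseteq[N]$, let $\hit_\ell(A)$ be the fraction of the edges of $\mathcal H_\ell$ that meet $A$. The \emph{coverage} of a partition $(A_0,\dots,A_{L-1})$ of $[N]$ is $\frac1L\sum_\ell\hit_\ell(A_\ell)$. Let $\cov$ be the maximum coverage.

Given an integer $\tau\ge2$, we construct a PD-matching instance whose machines are the vertices. For each edge $F$ of $\mathcal H_\ell$ there are $\tau^\ell$ jobs of \emph{level} $\ell$. Each of them has weight $\tau^{-\ell}$, tolerance $K\tau^\ell$ on the machines in $F$, and tolerance $0$ elsewhere. The instance has job weights and $U$-dependent tolerances, and satisfies $W,B\le K\tau^{L-1}$.

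\begin{claim}\label{cl:embed}
$\displaystyle\cov\le\frac\OPT{LM}\le\cov+\frac{NK}{\tau LM}$.
\end{claim}
\begin{proof}
Take a partition. For each edge of $\mathcal H_\ell$ that meets $A_\ell$, assign all of its jobs to one of its machines in $A_\ell$. A machine in $A_\ell$ receives at most $K\tau^\ell$ jobs, so this is a PD-matching. The jobs of one edge have total weight $1$, which proves the left inequality.

Conversely, take a PD-matching. Put a machine in $A_\ell$ if $\ell$ is the lowest level among its jobs, and put idle machines in $A_0$. The level-$\ell$ jobs on the machines of $A_\ell$ weigh at most $M\hit_\ell(A_\ell)$ in total. A machine in $A_\ell$ has at most $K\tau^\ell$ jobs, and each of its jobs of higher level weighs at most $\tau^{-\ell-1}$. These jobs add at most $K/\tau$ per machine.
\end{proof}

To keep $B$ small, we use sparse hypergraphs. Let $d\in\{L,L+1\}$ and $N\ge L^6$. Let $\mathcal D_0,\dots,\mathcal D_{L-1}$ be distributions on $[N]^d$ in which every entry is uniformly distributed. We define $\hit_\ell$ and coverage for them in the same way, using the probability that a tuple has an entry in the set. Put
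\[
M=NL^4,\qquad K=2dL^4,\qquad\tau=L\lceil\ln L\rceil .
\]
Form $\mathcal H_\ell$ by drawing $M$ independent tuples from $\mathcal D_\ell$ and viewing them as sets. Then \emph{erase}, that is, replace by the empty set, every edge that has a vertex lying in at least $K$ other sampled edges of $\mathcal H_\ell$. The maximum degree is now at most $K$.

\begin{claim}\label{cl:sample}
With probability tending to $1$ as $L\to\infty$, at most an $L^{-2}$ fraction of the $LM$ edges is erased, and the coverage of every partition in the hypergraphs is within $2L^{-2}$ of its coverage in the distributions.
\end{claim}
\begin{proof}
Before erasing, Hoeffding's inequality shows that a given $\hit_\ell(A)$ deviates from its mean by more than $L^{-2}$ with probability at most $2e^{-2N}$. Take a union bound over the $L2^N$ pairs $(\ell,A)$.

Condition on one sampled tuple. The number of other tuples of $\mathcal H_\ell$ that contain a given vertex is binomial with mean at most $dM/N=K/2$. By Chebyshev's inequality, it reaches $K$ with probability at most $2/K$. So the tuple is erased with probability at most $2d/K=L^{-4}$. By Markov's inequality, the erased fraction exceeds $L^{-2}$ with probability at most $L^{-2}$.
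\end{proof}

With these parameters, the error term in Claim~\ref{cl:embed} is $2d/(\tau L)=o(1/L)$. Moreover,
\[
W,B\le2(L+1)L^4\tau^{L-1}=\exp\big((1+o(1))L\ln L\big).
\]
Given $\Delta$, we choose the largest $L$ for which this bound is at most $\Delta$. Then $1/L=(1+o(1))\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The lower bound on $\OPT/\Lambda$ is Theorem~\ref{thm:alg}. For the upper bound, take $d=L$ and $N=L^6$, and let each $\mathcal D_\ell$ be uniform on $[N]^L$. A tuple has a repeated entry with probability at most $L^{-4}$. So we can fix an outcome that satisfies Claim~\ref{cl:sample} and in which at least a $1-2L^{-2}$ fraction of the edges have exactly $L$ vertices.

For each $\ell$, let machine $i$ choose, with probability $1/L$, the set of all level-$\ell$ jobs of the edges containing $i$. This set has at most $K\tau^\ell$ jobs, so it is a configuration. Every job is used by at most $L$ machines, so the LP constraints hold. Hence $\Lambda\ge(1-2L^{-2})LM$.

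In the distributions, a set of density $\mu$ hits a $1-(1-\mu)^L$ fraction of the tuples. This function is concave, and the densities of the classes of a partition sum to $1$. Thus $\cov\le1-(1-1/L)^L+2L^{-2}$. By Claim~\ref{cl:embed},
\[
\frac\OPT\Lambda\le1-\Big(1-\frac1L\Big)^L+o\Big(\frac1L\Big)=1-\frac1e+\frac{1+o(1)}{2eL}.\qedhere
\]
\end{proof}

\section{Hardness Proofs}\label{sec:hard}

A unique game consists of a bipartite graph with sides $X$ and $Y$, and a permutation $\pi_{uv}$ of $[q]$ for every edge $(u,v)$. A labeling $c:X\cup Y\to[q]$ satisfies the edge if $c(u)=\pi_{uv}(c(v))$. We use the UGC in the following standard form~\cite{Kho02,KR08}. For every $\gamma>0$ and all sufficiently large $q$, it is NP-hard to distinguish biregular games in which a $1-\gamma$ fraction of the edges can be satisfied from those in which no more than a $\gamma$ fraction can.

Let $\Omega$ be a finite set with the uniform measure, and let $f:\Omega^q\to[0,1]$ have Efron--Stein decomposition $f=\sum_{I\subseteq[q]}f_I$. The low-degree influence of coordinate $r$ is $\Inf_r^{\le k}(f)=\sum_{I\ni r,\,|I|\le k}\E f_I^2$. It is convex in $f$ and at most $1$, and $\sum_r\Inf_r^{\le k}(f)\le k$. We use the following result of Mossel~\cite{Mos10}; it is a special case of~\cite[Theorem 2.5]{AM09}.

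\begin{theorem}[Mossel]\label{thm:mossel}
Let $\nu$ be a pairwise independent distribution on $\Omega^d$ with uniform marginals and full support. For every $\delta>0$ there are $\xi>0$ and $k$ such that the following holds for all $q$. Draw $z^1,\dots,z^d\in\Omega^q$ by sampling $(z^1_r,\dots,z^d_r)$ from $\nu$, independently for each $r\in[q]$. If $f:\Omega^q\to[0,1]$ satisfies $\Inf_r^{\le k}(f)<\xi$ for all $r$, then $\big|\E\prod_{t=1}^df(z^t)-(\E f)^d\big|\le\delta$.
\end{theorem}

\begin{claim}\label{cl:ug}
Assume the UGC. Fix $L\ge2$, $d=L+1$ and a rational $\delta\in(0,1)$. Consider distributions $\mathcal D_0,\dots,\mathcal D_{L-1}$ on $[N]^d$, where $N\ge L^6$, each with uniform entries and each given as a list of equally likely tuples. It is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] There is a partition into sets $A_\ell$ of size $N/L$ with $\hit_\ell(A_\ell)\ge1-\delta$ for all $\ell$.
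\item[No:] $\hit_\ell(A)\le1-(1-|A|/N)^d+\delta$ for all $A\subseteq[N]$ and all $\ell$.
\end{description}
\end{claim}
\begin{proof}
Let $\Omega=\{0,\dots,L-1\}$. For $\ell\in\Omega$, consider the following distribution on $\Omega^d$. With probability $L^{-2}$, all entries equal $\ell$. Otherwise one uniformly chosen entry equals $\ell$, and the others are independent and uniform on $\Omega\setminus\{\ell\}$.

A given entry equals $\ell$ with probability $L^{-2}+(1-L^{-2})/(L+1)=1/L$. Two given entries both equal $\ell$ with probability $L^{-2}$. Given which entries equal $\ell$, the others are independent and uniform on $\Omega\setminus\{\ell\}$. So the distribution is pairwise independent with uniform marginals, and every outcome contains $\ell$. Let $\nu_\ell$ be its mixture with the uniform distribution on $\Omega^d$, where the latter has weight $\delta/2$. Then $\nu_\ell$ satisfies the hypotheses of Theorem~\ref{thm:mossel}. Let $\xi$ and $k$ be given by that theorem for error $\delta/2$; by symmetry, the same values work for every $\ell$.

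Take a unique game with $q\ge6$ and $\gamma<\min\{\delta/(2d),\,\delta\xi^2/(8k)\}$. The vertex set is $Y\times\Omega^q$. To sample from $\mathcal D_\ell$, choose $u\in X$ uniformly, choose $d$ independent uniform edges $(u,v_t)$, and draw $z^1,\dots,z^d$ from $\nu_\ell$ as in Theorem~\ref{thm:mossel}. The $t$-th entry of the tuple is $(v_t,z^t\circ\pi_{uv_t})$, where $(z\circ\pi)_r=z_{\pi(r)}$. By biregularity, every entry is uniform. All parameters are constants, so the lists have polynomial size.

Suppose that $c$ satisfies a $1-\gamma$ fraction of the edges. Let $A_\ell=\{(v,z):z_{c(v)}=\ell\}$. With probability at least $1-d\gamma$, all $d$ chosen edges are satisfied. In that case the tuple meets $A_\ell$ whenever $z^t_{c(u)}=\ell$ for some $t$. Hence $\hit_\ell(A_\ell)\ge1-d\gamma-\delta/2\ge1-\delta$.

Now suppose that no labeling satisfies more than a $\gamma$ fraction of the edges, and fix $A$ and $\ell$. Let $f_v(z)=\one[(v,z)\notin A]$. For $u\in X$, let $f_u(z)$ be the average of $f_v(z\circ\pi_{uv})$ over the edges $(u,v)$. Then
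\[
1-\hit_\ell(A)=\E_u\,\E\prod_{t=1}^df_u(z^t).
\]
Let $\beta$ be the fraction of the vertices $u$ that have a coordinate $r_u$ with $\Inf_{r_u}^{\le k}(f_u)\ge\xi$, and label each such $u$ by $r_u$. By convexity, at least a $\xi/2$ fraction of the edges $(u,v)$ at such a vertex satisfy $\Inf^{\le k}_{\pi_{uv}^{-1}(r_u)}(f_v)\ge\xi/2$. Each $f_v$ has at most $2k/\xi$ coordinates of low-degree influence at least $\xi/2$. Label $v$ by a random one of them, and label all remaining vertices arbitrarily. In expectation, at least a $\beta\xi^2/(4k)$ fraction of the edges is satisfied, so $\beta\le\delta/2$.

Applying Theorem~\ref{thm:mossel} to the other vertices $u$, and then Jensen's inequality, we obtain
\[
1-\hit_\ell(A)\ge\E_u(\E f_u)^d-\frac\delta2-\beta\ge\Big(1-\frac{|A|}N\Big)^d-\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $L$ from $\Delta$ as in Section~\ref{sec:gap}, and apply Claim~\ref{cl:ug} with $\delta=L^{-2}$. Sample the hypergraphs and construct the PD-matching instance as in that section. For fixed $\Delta$ this takes randomized polynomial time, and the instance belongs to the required subclass.

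Suppose that the conclusion of Claim~\ref{cl:sample} holds. In the Yes case, Claim~\ref{cl:embed} gives $\OPT\ge(1-3L^{-2})LM$. In the No case, the concavity of $1-(1-\mu)^{L+1}$ and Claim~\ref{cl:embed} give
\[
\frac\OPT{LM}\le1-\Big(1-\frac1L\Big)^{L+1}+o\Big(\frac1L\Big)=1-\frac1e+\frac{3+o(1)}{2eL}.
\]
Recall that $1/L=(1+o(1))\lambda$. For large $\Delta$, the best of a constant number of runs of an algorithm with the stated ratio would distinguish the two cases with probability at least $\frac23$. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unw}]
Apply Claim~\ref{cl:ug} with $L=4$ and $d=5$, and use only $\mathcal D_0$. Repeat its list so that its length $M$ makes $c=80M/(81N)$ an integer. The machines are the $N$ vertices. For every tuple there is one job, with tolerance $n$ on the machines in the tuple and $0$ elsewhere. Every machine also has $c$ private jobs, with tolerance $c$ on that machine and $0$ elsewhere.

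In the Yes case, the machines in $A_0$ serve the jobs of the tuples that they meet, and the other machines serve their private jobs. Hence
\[
\OPT\ge(1-\delta)M+\tfrac34Nc=\big(\tfrac{423}{243}-\delta\big)M .
\]

In the No case, take any PD-matching. Let $A$ be the set of machines with more than $c$ jobs, and write $|A|=(1-p)N$. These machines serve no private jobs, so together they serve at most $(1-p^5+\delta)M$ jobs. The other machines serve at most $pNc=\frac{80}{81}pM$ jobs. The function $1-p^5+\frac{80}{81}p$ is maximized on $[0,1]$ at $p=\frac23$, where it equals $\frac{371}{243}$. So $\OPT\le(\frac{371}{243}+\delta)M$. Taking $\delta$ small enough proves the theorem.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusions}

We determined the integrality gap of the configuration LP for weighted PD-matching up to an $o(1)$ relative error in its advantage over $1-\frac1e$. Sampling capacities and solving a $b$-matching problem attains this bound. The only property of the model that the algorithm uses is that a job does not lose value when its machine becomes less congested.

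For general polynomial-time algorithms, we did not determine the coefficient of $\ln\ln\Delta/\ln\Delta$. Under our complexity assumptions it lies between $\frac1{2e}$ and $\frac3{2e}$. The difference arises because a job has $L$ eligible machines in the integrality gap instance, whereas pairwise independence in the hardness proof uses $L+1$. It would be interesting to know whether a semidefinite relaxation achieves the larger coefficient.

Our algorithmic bound is asymptotic in $\Delta$. For small $\Delta$, including the unweighted case, the improvement over $1-\frac1e$ that our proof gives is positive but tiny. The exact approximation threshold of unweighted PD-matching remains open.

\end{document}
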